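# Seedless Certification of Uniform Randomness from a Memory-Bounded Device under a Time–Space Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Device-independent protocols let a classical verifier obtain private random bits from untrusted quantum hardware. To produce uniform bits, the known protocols need some randomness to start with. We show that none is needed if the total memory of a single device, classical and quantum and including its program, is bounded by a known number $S$.

Assume that exponential time cannot be simulated in subexponential space, even infinitely often. We construct a *deterministic* verifier that releases an infinite stream of bits, the first $u$ of them in time $\mathrm{poly}(S,u)$. The whole stream is $4^{-S}$-close to uniform for an unbounded quantum adversary. The device is isolated during each block of rounds, and the adversary may inspect and replace it between blocks. Its running time is unrestricted, an honest device needs $O(\log S)$ qubits, and a constant fraction of failed rounds is tolerated. The complexity assumption is necessary for this protocol. It can be dropped if the verifier is given a public sample from any source of sufficiently large min-entropy $\mathrm{poly}(S)$. The method also applies to the test based on Learning With Errors, for devices that are in addition computationally efficient.

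## 1. Introduction

In a device-independent (DI) randomness protocol, a classical verifier questions quantum hardware that may have been built by an adversary. It checks the answers and hashes them into an output, which should be uniform from the adversary's point of view. Traditionally the check is a Bell test on devices that cannot communicate. Brakerski et al. [BCM+21] showed that one device suffices if it cannot solve the Learning With Errors (LWE) problem.

Merkulov and Arnon-Friedman [MAF23] put this result in modular form. They bound the entropy of one round for *every* state of the device's memory, and then apply the entropy accumulation theorem (EAT) [DFR20].

These protocols spend randomness in order to make randomness. The verifier needs coins for its keys, its challenges and its hash function, and the analysis requires the state of the device to be independent of those coins. In this work the verifier has no coins. It is a public deterministic program, and we ask whether it can still certify uniform private bits.

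Some restriction is unavoidable, because a large enough device can store and replay an accepted list of answers. We assume that the device has *size* $S$: it has $S$ qubits for all its classical and quantum data, and its circuit has a description of fewer than $S$ bits (Definition 8). The verifier knows $S$ and may spend time and space polynomial in it. This is stronger than the assumption of [BCM+21, MAF23], where one protocol works against all devices of polynomial size. As usual, the device's answers and the qubits it discards do not reach the adversary.

### 1.1 Motivation and previous work

Reducing the initial randomness is a long-standing goal of DI cryptography. With several non-communicating devices, weak sources can be amplified [CR12, CSW14] and a finite seed can be expanded without limit [CY14]. Both tasks need a source with some entropy relative to the devices. Foreman and Masanes [FM25] remove the extractor's seed for memoryless devices, but keep random Bell inputs. Sarkar [Sar23] removes the inputs by assuming independent sources and one trusted measurement.

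The single-device protocols of [BCM+21, MVV22, MAF23, MA26, MAv26] all use random coins. Deterministic verifiers are known in the quantum random oracle model [YZ24, CKM+26, JMR26], where they certify min-entropy. Jain, Mutreja and Roberts [JMR26] reach $n-\omega(\log\lambda)$ bits out of $n$. They also explain why uniformity is impossible in their setting: a prover that can run the verifier can bias its output by rejection sampling. With an inefficient verifier, min-entropy can be certified against uniform provers when there is no side information; see the account of work by Cavalar et al. in [MAv26, Section 1.3]. In Bell tests, algorithmically chosen inputs are known to open a loophole [BTS+16].

To our knowledge, no earlier protocol obtains uniform private bits from untrusted hardware with a deterministic verifier. Our protocol escapes the rejection-sampling attack because the device is too small to run the verifier.

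### 1.2 Main ideas and results

Our complexity assumption, called TS, says that some problem solvable in time $2^{O(n)}$ needs space $2^{\Omega(n)}$ on all large input lengths. It concerns only deterministic classical machines. For devices of size $S$ we prove the following.

1. **No seed (Theorem 18).** Under TS, a deterministic polynomial-time verifier releases an infinite stream with total soundness error $4^{-S}$. One version places no bound on the device's time. Another uses the test of [BCM+21, MAF23] and has much shorter rounds. It needs their cryptographic assumption and efficient devices.
2. **Any public weak source (Theorem 19).** TS can be replaced by one sample, of length $\mathrm{poly}(S)$, from an arbitrary source of large enough min-entropy $\mathrm{poly}(S)$. The adversary may know the sample before building the device. The first version then needs no computational assumption.
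3. **Necessity (Theorem 21).** A sound deterministic verifier for which accepted answers can be computed in polynomial time implies TS. For the first version, TS is therefore necessary and sufficient.

The starting point is the feature of [MAF23] mentioned above: the single-round bound holds for all memory states. It gives an error that is exponentially small in the number of rounds $n$. For $n\gg S$ we can afford to multiply this error by $2^{O(S)}$, and this lets us exchange two quantifiers. Most *fixed* choices of the verifier's coins work simultaneously for all devices and all initial states, including states that depend on the keys and trapdoors. We call such a choice a *good table*.

A good table can be published and reused. Its output is private even from the device's own final memory, so part of the output can serve as a longer table, and the process continues forever. For the same reason, it is enough to start from a list of tables of which only one is good. Finally, goodness can be tested in polynomial space, so TS provides such a list.

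To remove the time bound on the device, we prove an entropy bound for the hidden matching problem (Lemma 12). On inputs of length $2N$, a device with $S$ qubits that wins with probability $\omega>1/2$ generates at least $(2\omega-1)\log(N/S^2)-O(\log\log N)$ bits of entropy. The honest device generates $\log N$ bits.

Several ingredients have precedents. Memory bounds as a cryptographic resource go back to Maurer [Mau92], and Malavolta and Mour [MM25] use them for unconditional proofs of quantumness with a randomized verifier. Replacing quantum advice by a maximally mixed state is a standard device [Aar05]. The XOR over a list of runs is from [CSW14], where the runs use separate devices. Deterministic extractors are known for sources of bounded complexity [TV00, KRVZ11], but there the entropy of the source is assumed, while here it must be certified.

## 2. Preliminaries

Logarithms are to base 2, and $(y)_+=\max\{y,0\}$. The trace distance is $\frac12\|\rho-\sigma\|_1$. For operators, $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The uniform state on $L$ bits is $U_L$.

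### 2.1 Mathematical background

A random binary Toeplitz matrix $g:\{0,1\}^{a}\to\{0,1\}^m$ is specified by $a+m-1$ bits. It satisfies $\Pr[g(o)=g(o')]=2^{-m}$ for $o\ne o'$.

**Lemma 1.** Let $a\ge2$. Let $\mathcal F$ be a set of at most $2^a$ real polynomials of degree at most two in independent uniform signs, each with $\mathbb E F^2\le\theta^2$. Then $\mathbb E\max_{F\in\mathcal F}|F|\le 2a\theta$.

*Proof.* Hypercontractivity [O'D14, Theorem 9.21] gives $(\mathbb E|F|^a)^{1/a}\le(a-1)\theta$. Hence $\mathbb E\max|F|\le(\sum_F\mathbb E|F|^a)^{1/a}\le2a\theta$. ∎

**Lemma 2.** For $a\ge2L$ there is a polynomial-time map from $x\in\{0,1\}^a$ to a list of $\mathrm{poly}(a)$ strings of length $L$ with the following property. For every $G\subseteq\{0,1\}^L$ of density at least $1/2$, fewer than $2^{2L}$ strings $x$ have a list that misses $G$.

*Proof.* By [GUV09] there is an explicit extractor for min-entropy $2L$ with error $1/4$, output length $L$ and seed length $O(\log a)$. List its outputs over all seeds. If $2^{2L}$ strings missed $G$, the uniform distribution on them would violate the extractor property. ∎

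### 2.2 Tools in quantum information theory

Let $R$ be a register of $S$ qubits, and let $\Phi$ be the normalized maximally entangled state on two copies of $R$. For a linear map $\mathcal D$ on the operators of $R$, write $J(\mathcal D)=(\mathcal D\otimes\mathrm{id})(\Phi)$.

**Lemma 3.** Every state $\rho_{RE}$ satisfies $\|(\mathcal D\otimes\mathrm{id})(\rho)\|_1\le2^S\|J(\mathcal D)\|_1$.

*Proof.* By convexity we may take $\rho$ pure. Then $\rho=2^S(1\otimes V)\Phi(1\otimes V^\dagger)$ with $\|V\|_\infty\le\|V\|_2=1$. Conjugation by $1\otimes V$ commutes with $\mathcal D\otimes\mathrm{id}$ and does not increase the trace norm. ∎

The next lemma is a relative-error form of the multiplicative-weights argument used in online learning of quantum states [ACH+18].

**Lemma 4 (Covering).** Let $A_1,\dots,A_M$ be operators on $R$ with $0\le A_i\le1$. Let $0<\zeta\le1/2$ and $Q\ge1$. There is a set $\mathcal C$ of at most $(2M+1)^{SQ/\zeta^2}$ states such that every state $\rho$ has some $\sigma\in\mathcal C$ with
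$$|\mathrm{Tr}(A_i\rho)-\mathrm{Tr}(A_i\sigma)|\le\zeta\big(\mathrm{Tr}(A_i\sigma)+1/Q\big)\quad\text{for all }i.\tag{1}$$

*Proof.* Start with $\sigma$ maximally mixed. Suppose (1) fails for $A=A_i$, and put $p=\mathrm{Tr}(A\rho)$ and $q=\mathrm{Tr}(A\sigma)$. Let $\theta=\pm\zeta$ have the sign of $p-q$, and replace $\sigma$ by $\sigma'\propto\exp(\ln\sigma+\theta A)$. By the Golden–Thompson inequality,
$$\mathrm{Tr}\exp(\ln\sigma+\theta A)\le\mathrm{Tr}(\sigma e^{\theta A})\le1+(e^\theta-1)q\le e^{\theta q+\theta^2q}.$$
The relative entropy, in nats, therefore satisfies
$$D(\rho\|\sigma)-D(\rho\|\sigma')\ge\theta(p-q)-\theta^2q>\zeta^2/Q.$$
It starts at no more than $S\ln2$ and stays nonnegative. So the process stops within $SQ/\zeta^2$ updates. Each update is specified by an index and a sign. Let $\mathcal C$ consist of the results of all update sequences of at most this length. ∎

### 2.3 Computational assumptions

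We use the following properties of a noisy trapdoor claw-free family [BCM+21]. A key is generated together with a trapdoor. For a key and an image $y$, there is at most one valid *preimage answer* $(\beta,x_\beta)$ for each $\beta\in\{0,1\}$. A valid *equation answer* is a pair $(d,\,d\cdot(x_0\oplus x_1))$ with $d$ in a specified set. Both kinds of answer can be checked efficiently with the trapdoor. For every key, an efficient quantum device can produce an image and then give a valid answer of whichever kind is requested, except with negligible probability.

**Assumption 5 (CF).** There is such a family with the adaptive hardcore bit property against quantum advice. In particular, a polynomial-size quantum circuit with key-independent quantum advice, given a random key, outputs an image with valid answers of both kinds with probability at most $\frac12+\mathrm{negl}(\lambda)$.

This is the assumption of [MAF23]. It follows from the hardness of LWE against quantum advice, with the parameters of [BCM+21, Section 4].

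**Assumption 6 (TS).** There are a language in $\mathsf E=\mathsf{DTIME}(2^{O(n)})$ and a constant $\alpha>0$ such that no deterministic machine using space $2^{\alpha n}$ decides the language correctly on infinitely many input lengths.

An *oracle circuit* below is a Boolean circuit that may use gates for the $\mathsf{PSPACE}$-complete language TQBF. Its size is its number of wires.

**Lemma 7 (Hitting sets [IW97, KvM02, Mil01]).** Under TS, one can compute in time $\mathrm{poly}(s)$ a list of $s$-bit strings with the following property. Every oracle circuit of size at most $s$ that accepts at least half of its inputs accepts a prefix of some string in the list.

*Proof.* The relativized Impagliazzo–Wigderson theorem [KvM02] states the following. Suppose a function in $\mathsf E$ needs oracle circuits of size $2^{\beta n}$, for some $\beta>0$ and all large $n$. Then a generator with seed length $O(\log s)$ and running time $\mathrm{poly}(s)$ fools oracle circuits of size $s$ within $1/4$. Its range is the required list.

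We recall Miltersen's argument [Mil01] that TS supplies such a function. Take a one-tape machine that decides the hard language in time $2^{O(n)}$. Consider the function that maps an input and a position in the computation table to the bit at that position. Pad its arguments so that length $n'$ corresponds to inputs of length $n=\lfloor n'/a\rfloor$, for a suitable constant $a$. This function is in $\mathsf E$.

Suppose it has oracle circuits of size $2^{\beta n'}$ infinitely often. In space $2^{O(\beta n)}$ one can enumerate these circuits, find one that describes a locally consistent computation table for the given input, and read off the answer. For small $\beta$ this contradicts TS. ∎

## 3. Randomness certification

Section 3.1 bounds the entropy of one round with random coins, for two different tests. Section 3.2 shows that the coins of many rounds can be fixed and made public. Section 3.3 builds the infinite stream, Section 3.4 removes the seed, and Section 3.5 proves the converse.

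### 3.1 Single-round entropy

#### 3.1.1 Devices and rounds

Circuits consist of Hadamard, $\pi/8$, NOT, CNOT, Toffoli and reset gates. A reset discards a qubit and replaces it by $|0\rangle$.

**Definition 8 (Device).** A *processor of size $S$* is a circuit on a register $R$ of $S$ qubits. Its gate list must be printed by a halting program of fewer than $S$ bits, which uses at most $S$ bits of work space on a fixed universal machine. A *device* is a processor together with an arbitrary state of $R$.

In one *step*, the verifier overwrites the first qubit with a classical bit, the circuit is applied, and the first qubit is measured to give the reply. Longer messages are exchanged bit by bit.

Let $\mathcal P(S)$ be the set of processors of size $S$, and let $\mathcal P(S,T)$ be the subset with at most $T$ gates. Then $|\mathcal P(S)|<2^S$. A processor in $\mathcal P(S)$ may have exponentially many gates, up to $2^{O(S)}$.

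**Definition 9 (Soundness).** The verifier divides the interaction into *blocks*. The adversary, Eve, is unbounded and holds a quantum system $E$. Before each block she chooses a processor from a class $\mathcal P$ and prepares $R$, possibly entangled with $E$. During the block the device interacts only with the verifier. Afterwards Eve receives $R$ and learns whether the verifier aborted.

The verifier is *$\varepsilon$-sound against $\mathcal P$* if, for every Eve and at every fixed time, the joint state of the released string and $E$ is within trace distance $\varepsilon$ of a state of the form
$$\sum_L U_L\otimes\tau^{(L)}_E .$$
Here $L$ is the length of the string and the $\tau_E^{(L)}$ are sub-normalized states.

Thus Eve may influence when the stream stops, but given its length it is uniform and independent of all she holds.

**Definition 10 (Round and tradeoff function).** A *round* is a classical interactive algorithm with coins $k\in\{0,1\}^\ell$ and a fixed number of steps. It outputs a *record* $o\in\{0,1\}^b$ and a pass bit $w(k,o)$.

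A function $f(\omega)=h+\kappa(\omega-\omega_0)$ with $\kappa\ge0$ is a *tradeoff function for $\mathcal P$* if
$$H(O|K)\ge f\big(\Pr[w(K,O)=1]\big)$$
for every processor in $\mathcal P$ and every state of $R$, when $K$ is uniform and independent of that state.

The entropy here is the Shannon entropy, with no side information. Since $H(O|K)\ge H(O|KE)$, any such bound on the conditional von Neumann entropy used in the EAT also qualifies.

#### 3.1.2 The claw-free round

This is the test of [BCM+21, MAF23]. The verifier sends a key, receives an image $y$, and asks for a preimage or an equation, each with probability $1/2$. The record is $\perp$ if the answer is invalid, $\beta$ for a valid preimage $(\beta,x_\beta)$, and $0$ for a valid equation. The round is passed if the record is not $\perp$. We have $b=2$ and $\ell=\mathrm{poly}(\lambda)$.

Because we need no side information, a short argument gives a sufficient bound.

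**Lemma 11.** Assume CF, and let $S$ and $T$ be polynomials in $\lambda$. There is a negligible $\eta$ such that every device with processor in $\mathcal P(S,T)$ and passing probability $\omega$ satisfies
$$H(O|K)\ge\tfrac12\big(\omega-\tfrac34-\eta\big)_+^2 .$$
For constant $\omega_0=\frac34+a$ with $a>0$, and for large $\lambda$, there is therefore a tradeoff function with $h=a^2/8$ and $\kappa=a/2$.

*Proof.* Condition on the key and on $y$. After adding ancillas for resets and replies, the device answers the two challenges by applying efficient unitaries $V_0,V_1$ and measuring an answer register. Let $\psi$ purify its state, including the ancillas.

Let $\Pi_0,\Pi_1$ be the projectors for the two valid preimage answers, conjugated by $V_0$, and put $\Pi_\perp=1-\Pi_0-\Pi_1$. Let $M$ be the projector for a valid equation, conjugated by $V_1$. Define
$$\omega_p=1-\|\Pi_\perp\psi\|^2,\qquad\omega_m=\|M\psi\|^2,\qquad q=\max_{o\in\{0,1,\perp\}}\|\Pi_o\psi\|^2 .$$

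Consider the algorithm that applies $V_0$, measures the answer, applies $V_1V_0^\dagger$ and measures again. It obtains two valid answers with probability $\pi=\sum_\beta\|M\Pi_\beta\psi\|^2$.

If $q$ is attained at some $\beta\in\{0,1\}$, then $\|M\Pi_\beta\psi\|\ge\sqrt{\omega_m}-\sqrt{1-q}$, and so $\pi\ge\omega_m-2\sqrt{1-q}$. If it is attained at $\perp$, then $\omega_p=1-q$. In both cases
$$\pi\ge\omega_p+\omega_m-1-2\sqrt{1-q}.$$

Average over the key and $y$. By CF, $\mathbb E\pi\le\frac12+2\eta$ for a negligible $\eta$. One $\eta$ works for all devices, because the best processor and state for each $\lambda$ form a polynomial-size circuit family with advice. Since $\mathbb E(\omega_p+\omega_m)=2\omega$, Jensen's inequality gives $\sqrt{\mathbb E(1-q)}\ge\omega-\frac34-\eta$. The first claim now follows from
$$H(O|K)\ge H(O|KY)\ge\tfrac12\,\mathbb E\log(1/q)\ge\tfrac12\,\mathbb E(1-q).$$
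For the second, take $\lambda$ so large that $\eta\le a/2$, and use the tangent at $\omega_0$ to the convex function $\frac12(\omega-\frac34-\frac a2)_+^2$. ∎

#### 3.1.3 The matching round

This round is a streamed form of hidden matching [BJK04]. Let $N=2^\nu$. The coins are two strings $x,x'\in\{0,1\}^N$, indexed by $\{0,1\}^\nu$, and a shift $s\in\{0,1\}^\nu$. The verifier sends $x$ and $x'$, and then $s$. The record is the device's answer $o=(i,u)\in\{0,1\}^\nu\times\{0,1\}$. The round is passed if $u=x_i\oplus x'_{i\oplus s}$.

The honest device applies one phase for each incoming bit and obtains
$$\frac1{\sqrt{2N}}\sum_i\Big((-1)^{x_i}|0,i\rangle+(-1)^{x'_i}|1,i\rangle\Big).$$
It maps $|1,i\rangle$ to $|1,i\oplus s\rangle$, applies a Hadamard gate to the first qubit, and measures $(u,i)$. It always passes, and its record has entropy $\nu$. Including its counters, it has size $O(\nu)$.

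**Lemma 12.** Suppose that $r=\lfloor\log(N/S^2)-12\log\nu-28\rfloor\ge1$. Every device with $S$ qubits of memory and passing probability $\omega$ satisfies
$$H(O|K)\ge r(2\omega-1)-2 .$$

We show that answers of probability above $2^{-r}$ give almost no advantage over guessing. Hypercontractivity was applied to hidden matching in [GKK+07]. Here we combine it with a separate covering for each scale of probabilities.

*Proof.* Let $\rho_{x,x'}$ be the memory state just before $s$ is sent. The rest of the round is a measurement $(A^s_o)_o$ that does not depend on $x,x'$. Write $p^s_o=\mathrm{Tr}(A_o^s\rho_{x,x'})$ and $\chi^s_{i,u}=(-1)^{u+x_i+x'_{i\oplus s}}$. Then
$$2\omega-1=\mathbb E\sum_op_o^s\chi_o^s .$$

1. *Scales.* For $1\le j\le r$ let $\varphi_j(p)=\min\{(p-2^{-j})_+,\,2^{-j}\}$. These functions are 1-Lipschitz, and on $[0,1]$ we have
$$p=\min\{p,2^{-r}\}+\sum_{j=1}^r\varphi_j(p).\tag{2}$$

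2. *Covering one scale.* Fix $j$ and put $\zeta=1/(24\nu^2)$. Apply Lemma 4 to the $2N^2$ operators $A_o^s$ with $Q=2^j$. Since $4N^2+1\le N^3$, the resulting set $\mathcal C_j$ has at most $2^{a_j}$ elements, where $a_j=3\nu S2^j/\zeta^2$.

   Let $\sigma\in\mathcal C_j$ approximate $\rho_{x,x'}$, and put $q_o^s=\mathrm{Tr}(A_o^s\sigma)$. Fix $s$. If $\varphi_j(p_o^s)\ne\varphi_j(q_o^s)$, then the larger of $p_o^s,q_o^s$ exceeds $2^{-j}$ and the smaller is below $2\cdot2^{-j}$. The first condition holds for at most $2\cdot2^j$ outcomes. The second condition and (1) give $q_o^s\le5\cdot2^{-j}$, and hence $|p_o^s-q_o^s|\le6\zeta2^{-j}$. Therefore
$$\sum_o|\varphi_j(p_o^s)-\varphi_j(q_o^s)|\le12\zeta .$$

3. *A fixed state has little advantage.* For fixed $\sigma\in\mathcal C_j$, define
$$F_\sigma(x,x')=\frac1N\sum_{s,i}\big(\varphi_j(q^s_{i,0})-\varphi_j(q^s_{i,1})\big)(-1)^{x_i+x'_{i\oplus s}} .$$
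Distinct pairs $(s,i)$ give distinct monomials of degree two. Since $0\le\varphi_j(q)\le\min\{q,2^{-j}\}$,
$$\mathbb EF_\sigma^2\le N^{-2}\sum_{s,o}\varphi_j(q_o^s)^2\le\frac1{N2^j}.$$
Step 2 and Lemma 1 give
$$\mathbb E\sum_o\varphi_j(p_o^s)\chi_o^s\le12\zeta+\mathbb E\max_{\sigma\in\mathcal C_j}|F_\sigma|\le12\zeta+\frac{6\nu S}{\zeta^2}\sqrt{\frac{2^j}N}.$$

4. *Summing the scales.* By (2),
$$2\omega-1\le\mathbb E\sum_o\min\{p_o^s,2^{-r}\}+12\zeta r+\frac{21\nu S}{\zeta^2}\sqrt{\frac{2^r}N}.$$
We have $r\le\nu$ and $\sqrt{2^r/N}\le(2^{14}S\nu^6)^{-1}$. After multiplication by $r$, the last two terms are at most $1/2$ and $21\cdot576/2^{14}<1$ respectively.

5. *Entropy.* For $p\le1/2$ we have $p\log(1/p)\ge r\min\{p,2^{-r}\}$. This is immediate for $p\le2^{-r}$. For larger $p$ it follows from concavity and $r2^{-r}\le1/2$. At most one outcome has probability above $1/2$, so
$$H(O|K)\ge r\,\mathbb E\sum_o\min\{p_o^s,2^{-r}\}-\tfrac12\ge r(2\omega-1)-2 .\qquad∎$$

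### 3.2 Entropy accumulation with fixed coins

Fix a round, a class $\mathcal P\subseteq\mathcal P(S)$ and a tradeoff function $h+\kappa(\omega-\omega_0)$ for it. Fix $0<\delta\le1$, and assume $4\delta\le h\le b$. Set
$$v=(b+\kappa+3)^2,\qquad\gamma=\frac{\delta^2}{8v},\qquad\varepsilon_n=2^{-\gamma n},\qquad m_n=\lfloor n(h-2\delta)\rfloor,$$
$$c=\ell+2b,\qquad B=\lceil4c/\delta\rceil,\qquad n_0=\lceil(2S+2+\log B)/\gamma\rceil .$$

An *$n$-table* is a string of $cn$ bits. It specifies coins $\mathbf k=(k_1,\dots,k_n)$ and a Toeplitz matrix $g:\{0,1\}^{nb}\to\{0,1\}^{m_n}$. Any remaining bits are ignored.

> **Protocol 1: Block**
>
> **A. Arguments:** an $n$-table $t=(\mathbf k,g)$.
>
> **B. Process:**
> 1. For $i=1,\dots,n$, run the round with coins $k_i$ and obtain the record $o_i$.
> 2. Abort if $\sum_iw(k_i,o_i)<\omega_0n$.
>
> **C. Output:** $z=g(o_1,\dots,o_n)$.

For a given processor, let $\mathcal M_{\mathbf o}^{\mathbf k}$ be the completely positive map applied to $R$ when the records are $\mathbf o$. Put $J_{\mathbf o}=J(\mathcal M_{\mathbf o}^{\mathbf k})$. Then $p(\mathbf o|\mathbf k)=\mathrm{Tr}J_{\mathbf o}$ is the probability of $\mathbf o$ when $R$ starts maximally mixed. Call an accepted $\mathbf o$ *heavy* if $p(\mathbf o|\mathbf k)>2^{-n(h-\delta)}$, and *light* otherwise.

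The first step is a classical martingale bound, in the style of [PM13].

**Lemma 13.** For uniform $\mathbf k$ and maximally mixed initial memory, the records are accepted and heavy with probability at most $2^{-4\gamma n}$.

*Proof.* Let $p_i$ be the probability of the observed $i$th record, given its coins and the earlier coins and records. Then $p(\mathbf o|\mathbf k)=\prod_ip_i$. Define
$$X_i=\log(1/p_i)+\kappa\big(1-w(k_i,o_i)\big)\ge0 .$$

Given the past, $R$ is in some state independent of $k_i$. The tradeoff function therefore gives $\mathbb E[X_i|\text{past}]\ge\mu:=h+\kappa(1-\omega_0)$.

Also $\Pr[\log(1/p_i)>b+y\,|\,\text{past}]\le2^{-y}$. So $(\log(1/p_i)-b)_+$ has conditional second moment at most $2/\ln^22<9$, and $\mathbb E[X_i^2|\text{past}]\le v$.

Using $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get
$$\mathbb E[e^{-\theta X_i}|\text{past}]\le e^{-\theta\mu+\theta^2v/2}\qquad(\theta\ge0).$$
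With $\theta=\delta/v$, Markov's inequality gives $\Pr[\sum_iX_i\le n(\mu-\delta)]\le e^{-n\delta^2/(2v)}\le2^{-4\gamma n}$. An accepted heavy sequence satisfies $\sum_iX_i\le n(\mu-\delta)$. ∎

A block is a channel from $R$ to $R$ and a classical register, which holds $z$ or an abort symbol. The corresponding *ideal block* runs the same interaction, but on acceptance outputs a fresh uniform string in place of $z$.

**Definition 14 (Good table).** For an $n$-table $t$ and a processor $P$, put
$$G_z=\sum_{\mathbf o\text{ accepted}}\big(\mathbf 1[g(\mathbf o)=z]-2^{-m_n}\big)J_{\mathbf o},\qquad\Delta(t,P)=4^S\sum_z\|G_z\|_2 .$$
Let $\Delta(t)=\max_{P\in\mathcal P}\Delta(t,P)$. The table is *good* if $\Delta(t)\le\varepsilon_n$.

**Lemma 15.**

(a) Let $t$ be good. For every $P\in\mathcal P$ and every input $\rho_{RE}$, the outputs of the real and ideal blocks, including $R$ and $E$, are within trace distance $\varepsilon_n/2$.

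(b) For $n\ge n_0$, all but a fraction $\varepsilon_n$ of the $n$-tables satisfy $\Delta(t)\le\varepsilon_n/2$.

In (a), both $P$ and $\rho_{RE}$ may depend on $t$.

*Proof.* (a) The difference $\mathcal D$ of the two channels has $J(\mathcal D)=\bigoplus_zG_z$. Each $G_z$ acts on a space of dimension $4^S$, so $\|G_z\|_1\le2^S\|G_z\|_2$. Lemma 3 bounds the trace norm of the difference of the outputs by $\Delta(t,P)$.

(b) Fix $P$, write $m=m_n$, and split $G_z$ into its heavy and light terms. Since $\|J_{\mathbf o}\|_2\le\mathrm{Tr}J_{\mathbf o}$, Lemma 13 gives
$$\mathbb E_t\sum_z\|G_z^{\rm heavy}\|_2\le2\,\mathbb E_{\mathbf k}\sum_{\mathbf o\text{ heavy}}\mathrm{Tr}J_{\mathbf o}\le2\cdot2^{-4\gamma n}.$$

For the light terms we use the computation behind the leftover hash lemma [RK05]:
$$\mathbb E_g\sum_z\|G_z^{\rm light}\|_2^2=\sum_{\mathbf o,\mathbf o'\text{ light}}\Big(\Pr_g[g(\mathbf o)=g(\mathbf o')]-2^{-m}\Big)\mathrm{Tr}(J_{\mathbf o}J_{\mathbf o'})\le\sum_{\mathbf o\text{ light}}(\mathrm{Tr}J_{\mathbf o})^2\le2^{-n(h-\delta)} .$$
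By Cauchy–Schwarz,
$$\mathbb E_t\sum_z\|G_z^{\rm light}\|_2\le2^{(m-n(h-\delta))/2}\le2^{-\delta n/2}\le2^{-4\gamma n}.$$

Sum over the fewer than $2^S$ processors and use $\gamma n\ge2S+2$. This gives
$$\mathbb E_t\,\Delta(t)\le3\cdot8^S\cdot2^{-4\gamma n}\le\varepsilon_n^2/2 .$$
Markov's inequality completes the proof. ∎

### 3.3 Randomness rates for an infinite stream

> **Protocol 2: Stream**
>
> **A. Arguments:** a list $t_1,\dots,t_D$ of $n_0$-tables.
>
> **B. Process:** Stop permanently if any block aborts.
> 1. *Start-up.* Make $B$ passes through the list. In each pass, run one block with each table and take the XOR of the $D$ outputs. Concatenate the $B$ results and let $\tau_1$ be the first $cn_0$ bits.
> 2. *Stage $j=1,2,\dots$* Run $B$ blocks with the $(jn_0)$-table $\tau_j$ and concatenate their outputs. Let $\tau_{j+1}$ be the first $c(j+1)n_0$ bits.
>
> **C. Output:** at the end of each stage, release the bits of that stage that were not used for $\tau_{j+1}$.

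The protocol is deterministic given its list. In the analysis, Eve is also told the table before every block. Call a device *$\omega$-reliable* if it passes each round with probability at least $\omega$, whatever the coins and the history.

**Theorem 16.** With the parameters of Section 3.2, Protocol 2 has the following properties.

1. Every completed stage releases at least $h-3\delta$ bits per round.
2. An $(\omega_0+\delta)$-reliable device is rejected at some point with probability at most $D\cdot4^{-S}$.
3. If the list contains a good table, the protocol is $4^{-S}$-sound against $\mathcal P$.

*Proof.* Write $\varepsilon=\varepsilon_{n_0}$. Then $\varepsilon\le4^{-S}/(4B)$ and $\varepsilon_{jn_0}=\varepsilon^j$.

1. Since $n_0\ge2/\delta$, every $n\ge n_0$ has $m_n\ge n(h-\frac52\delta)\ge n\delta$. So the start-up produces at least $Bn_0\delta\ge cn_0$ bits. A stage with blocks of $n$ rounds uses at most $2cn\le Bn\delta/2$ bits for the next table. It therefore releases at least $Bn(h-3\delta)$ bits.

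2. By the Azuma–Hoeffding inequality, a block of $n$ rounds aborts with probability at most $e^{-2\delta^2n}\le\varepsilon_n$. The total is at most $BD\varepsilon+B\varepsilon/(1-\varepsilon)\le D\cdot4^{-S}$.

3. Fix one good entry of the list. *Mark* the start-up blocks that use this entry, and all blocks of all stages. Let $\mathcal I$ be the execution in which every marked block is ideal, whether or not its table is good.

   In $\mathcal I$, the released bits are fresh uniform bits that are never used again. The state therefore has the form required by Definition 9 at all times.

   In $\mathcal I$, each $\tau_j$ is also uniform, given that stage $j$ is reached. For $j\ge2$ it consists of outputs of ideal blocks. For $j=1$, each XOR contains a fresh uniform string on which nothing else in the start-up depends. By Lemma 15(b), stage $j$ is reached with a table that is not good with probability at most $\varepsilon^j$.

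   Now replace the marked blocks by ideal ones, one at a time, in chronological order. Two consecutive hybrids agree with $\mathcal I$ up to the block being replaced, and apply the same operations after it. Condition on the table and processor of that block and apply Lemma 15(a), with the verifier's earlier data counted as part of the reference system. A start-up block changes the state by at most $\varepsilon/2$. A block of stage $j$ changes it by at most $\varepsilon^j+\varepsilon^j/2$. At any time, the total distance from $\mathcal I$ is thus at most
$$\frac{B\varepsilon}2+\frac{3B}2\sum_{j\ge1}\varepsilon^j\le4B\varepsilon\le4^{-S}.\qquad∎$$

### 3.4 Removing the seed

It remains to find the initial list. Call the setting *efficient* if the round's circuit and the rational numbers $h,\kappa,\omega_0,\delta$ can be computed in time $\mathrm{poly}(S)$, and if $\kappa,1/\delta\le\mathrm{poly}(S)$.

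**Lemma 17.** Assume TS. In an efficient setting, a list of $n_0$-tables with the following property can be computed deterministically in time $\mathrm{poly}(S)$. For every $T\le\infty$ such that the tradeoff function is valid for $\mathcal P(S,T)$, the list contains a table that is good for $\mathcal P(S,T)$.

*Proof.* We may assume $T\le2^{O(S)}$ and write it in binary. We first show that $\Delta(t)$ can be approximated within $\varepsilon_{n_0}/4$ in space $\mathrm{poly}(S)$.

1. In space $O(S)$ one can enumerate the programs, decide which of them print a processor in $\mathcal P(S,T)$, and find any specified gate.

2. Fix a processor, a table, and the string of all replies in a block. This string has length $\mathrm{poly}(S)$ and determines the verifier's messages and the records. The associated map on $R$ is a product of $2^{O(S)}$ gates, overwritings and projections. Represent each factor by a $4^S\times4^S$ matrix in the basis of matrix units. Its entries can be computed to polynomially many bits in polynomial space.

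3. Compute an entry of the product recursively, by splitting the product in half and summing over the middle index. The recursion has depth $O(S)$. Every partial product is completely positive and trace non-increasing, so its entries have modulus at most one. An error therefore grows by a factor $O(4^S)$ per level, and polynomially many bits of precision suffice.

4. The value $\Delta(t)$ is obtained from these entries by sums of $2^{\mathrm{poly}(S)}$ terms, squares, square roots and a maximum. All of these can be evaluated to the required accuracy in polynomial space.

Accept $t$ if the approximation is at most $\frac34\varepsilon_{n_0}$. Every accepted table is good. By Lemma 15(b), at least half of all tables are accepted. By the completeness of TQBF, this test has an oracle circuit of size $\mathrm{poly}(S)$, and the size bound does not depend on $T$. Lemma 7 gives the list. ∎

**Theorem 18 (Certification without a seed).** Assume TS.

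**(i) Devices with unrestricted time.** Fix rational constants $C>2$ and $\frac12<\omega_0<\omega_1\le1$. There is a deterministic classical verifier, using matching rounds with $\nu=\lceil C\log S\rceil$, that is $4^{-S}$-sound against $\mathcal P(S)$ for all large $S$. After the start-up it releases at least
$$\big((2\omega_0-1)(C-2)-o(1)\big)\log S$$
bits per round. There is a 1-reliable device of size $O(\log S)$.

**(ii) Efficient devices.** Assume also CF. Fix a polynomial $S=S(\lambda)\ge\lambda$ and a constant $\frac34<\omega_1<1$. There is a deterministic classical verifier, using claw-free rounds, that is $4^{-S}$-sound against $\mathcal P(S,T)$ for every polynomial $T$ and all large $\lambda$. After the start-up it releases $\Omega(1)$ bits per round. A round has $\mathrm{poly}(\lambda)$ steps, independently of $S$.

In both cases, an $\omega_1$-reliable device is accepted forever except with probability $2^{-S}$. Unless it aborts, the verifier releases its first $u$ bits in time $\mathrm{poly}(S,u)$.

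*Proof.* For (i), Lemma 12 gives a tradeoff function with $h=r(2\omega_0-1)-2$ and $\kappa=2r$, where $r=(C-2-o(1))\log S$. Take $\delta=\omega_1-\omega_0$.

For (ii), choose a rational $\omega_0\in(\frac34,\omega_1)$ and use Lemma 11. Take a rational $\delta>0$ with $\delta\le\min\{h/4,\,\omega_1-\omega_0\}$.

Both settings are efficient and satisfy $4\delta\le h\le b$ for large $S$. Run Protocol 2 on the list of Lemma 17 and apply Theorem 16. Since $D=\mathrm{poly}(S)$, we have $D\cdot4^{-S}\le2^{-S}$ for large $S$. Stage $j$ takes time $\mathrm{poly}(S,j)$ and releases at least one bit. ∎

In (i) the honest device generates about $C\log S$ bits of entropy per round. The released fraction approaches one as $C$ grows and $\omega_0$ approaches one.

**Theorem 19 (Public weak sources).** Both parts of Theorem 18 hold without TS, with soundness error $2\cdot4^{-S}$, if the verifier is given a string $X$ of length $\mathrm{poly}(S)$ and min-entropy at least $2cn_0+2S$. Eve may know $X$ from the start. The required min-entropy is $O(S^{C+1}\log^2S)$ in (i) and $S\cdot\mathrm{poly}(\lambda)$ in (ii). Part (i) then holds without any computational assumption.

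*Proof.* Compute the list from $X$ by Lemma 2, with $L=cn_0$. The set of good tables has density at least $1/2$ and does not depend on Eve's strategy. The list misses it with probability at most $2^{2L}\cdot2^{-2L-2S}=4^{-S}$. For every other value of $X$, Theorem 16 applies. ∎

If no bound on the size is known in advance, an eventual guarantee remains.

**Corollary 20.** Assume TS. There are a constant $a$ and a deterministic verifier with no input such that the following hold. Suitable devices of size $O(\log t)$ at step $t$ are never rejected. If Eve's device has size at most $t^{1/a}$ at step $t$ for all large $t$, then with probability one the verifier either aborts or releases a Martin-Löf random sequence.

*Proof.* For $S=S_0,S_0+1,\dots$, run an epoch consisting of the start-up and first stage of Theorem 18(i). Choose $a$ so that epoch $S$ ends by step $S^a$. For large $S$, Eve's processors in epoch $S$ then lie in $\mathcal P(S)$.

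Apply the hybrid argument of Theorem 16 to all epochs from a large $S_1$ on. Their output is within $\sum_{S\ge S_1}4^{-S}$ of a uniform stream with an independent stopping time. This holds for every finite horizon, and hence for the whole sequence. A uniform stream is almost surely Martin-Löf random, and a finite prefix does not affect this property. Let $S_1\to\infty$. ∎

### 3.5 Necessity of the time–space assumption

**Theorem 21.** Suppose that a deterministic verifier is $\frac13$-sound against $\mathcal P(S)$ for all large $S$. Suppose also that a string of replies that makes it release at least one bit can be computed deterministically in time $\mathrm{poly}(S)$. Then TS holds.

*Proof.* Let $a_S$ be this string, and choose an integer $C$ with $|a_S|\le S^C$ for large $S$. Put $S_n=2^{\lfloor n/C\rfloor}$. Define a language by declaring $i\in\{0,1\}^n$ a member when bit number $i$ of $a_{S_n}$ exists and equals one. This language is in $\mathsf E$.

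If TS fails, then for every $\alpha>0$ some machine with space $s=2^{\alpha n}$ decides this language on infinitely many lengths. Such a machine can be simulated on $\mathrm{poly}(s)$ qubits by repeating its transition circuit $2^{O(s)}$ times, using NOT, Toffoli and reset gates. A program of $O(\log n)$ bits prints these gates in space $\mathrm{poly}(s)$.

Add an $n$-bit step counter and choose $\alpha$ small. For infinitely many $n$ we obtain a processor in $\mathcal P(S_n)$ that, started in the zero state, replies with $a_{S_n}$. The verifier then releases a fixed first bit with certainty. In any state of the form in Definition 9, this event has probability at most $1/2$. This contradicts soundness. ∎

Matching rounds can always be passed by someone who has stored the coins: answer $(0,\,x_0\oplus x'_s)$. So the second hypothesis is automatic for the protocol of Theorem 18(i). *That protocol can be made sound by a list computable in deterministic polynomial time if and only if TS holds.*

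## 4. Conclusion and outlook

The single-round bounds of [MAF23] hold for every memory state because the EAT requires it. We have shown that, when the size of the device is known, this property also allows the verifier's coins to be fixed, published and reused. Under TS they can be computed, so that all the randomness in the protocol comes from the untrusted device. Apart from efficiency, the argument uses nothing about the test beyond its tradeoff function, and it loses only $3\delta$ in rate. Better single-round bounds therefore carry over directly.

The price is a running time polynomial in $S$. The replay attack shows that a deterministic verifier must receive $\Omega(S)$ bits before it releases any. Our polynomial is much larger, and we make no claim of practicality for the deterministic start-up.

Three questions remain open.

1. Can the deterministic start-up run in time nearly linear in $S$, perhaps under a stronger hardness assumption?
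2. Is TS necessary for every deterministic polynomial-time verifier? Theorem 21 covers those whose accepted replies can be computed efficiently.
3. Is there a seedless form of DI key distribution? There the adversary supplies quantum systems in every round, so the dimension factor in Lemma 3 grows with the length of a block.
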